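\documentclass[11pt]{article}
\usepackage[round,sort]{natbib}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[titletoc,title]{appendix}
\usepackage{hyperref}

\DeclareMathOperator{\var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\hth}{\hat\theta}

\title{A Short Proof of Asymptotic Normality for the Targeted Estimator
  of Quantiles in Missing Data Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of D\'iaz's theorem that the targeted maximum
  likelihood estimator (TMLE) of a quantile of an outcome missing at
  random is doubly robust, asymptotically normal, and locally
  efficient. The original argument passes through two general theorems
  on $Z$-estimators, and ours uses neither. It rests on a two-line
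  inequality that holds because the TMLE is the quantile of a proper
  distribution function. The inequality yields consistency without an
  identifiability condition on the estimating equation. For finitely
  supported covariates and a consistent propensity score, it also
  yields the limit law without differentiability of the fitted outcome
  distribution. In the other cases we keep a derivative condition that
  the original proof uses but does not state. Two examples show that
  the theorem is false without it.
\end{abstract}

\vspace{9pt}
\noindent{\it Key words:} Quantiles, double robustness, monotonicity,
asymptotic linearity, TMLE.

\section{Introduction}

Quantiles of an outcome missing at random are natural targets when the
outcome has heavy tails. \citet{diaz2017} constructed a TMLE for them.
His Theorem~1 states that it is asymptotically normal if either the
outcome distribution or the propensity score is estimated
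consistently, and efficient if both are.

The problem differs from that of a mean because the outcome regression
depends on the parameter. The estimator evaluates the fitted
conditional distribution function at the estimated quantile $\hth$,
whereas the assumptions on correctness and rates concern the true
quantile $\theta_0$. The original proof leaves the passage between the
two to Theorems~5.9 and~5.31 of \citet{vdv}. The first requires
uniform convergence of the estimating function to a limit with a
well-separated zero. The second requires its mean to be differentiable
uniformly in the nuisance parameter, with a nonzero limiting
derivative. These hypotheses are not checked there, and the estimating
function need not be monotone.

Our proof makes the passage directly. The increment of the fitted
distribution function between $\theta_0$ and $\hth$ has the same sign
at every covariate value, so its $L_1$ norm is the absolute value of
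its mean. That mean is controlled by the definition of $\hth$ as a
quantile. Beyond this observation, the only limit theorems needed are
the central limit theorem and the equicontinuity of the empirical
process on a Donsker class.

We prove every conclusion of the theorem, for both kinds of
misspecification and for general covariates. The statement as printed
needs a repair, because the derivative condition of Theorem~5.31 does
not follow from its assumptions. We show that this condition is
unnecessary when the covariates are finitely supported, as in the
original presentation, and the propensity score is consistent. If
either restriction is lifted, it cannot be dropped.

Section~\ref{sec:lit} reviews earlier arguments, and
Section~\ref{sec:not} fixes the notation. Section~\ref{sec:tmle}
recalls the estimator and states the inequality and the theorem. The
two examples are in Section~\ref{sec:ex}, followed by some remarks in
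Section~\ref{sec:end}. All proofs of numbered results are in
Appendix~\ref{app}.

\section{Related Work}\label{sec:lit}

The closest work is \citet{diaz2017}, which builds on the general
method of \citet{vdlrubin}. The estimator, the theorem,
identity~\eqref{eq:A} below, and the Cauchy--Schwarz step that gives
efficiency are taken from it. \citet{firpo} obtained the efficiency
bound, and \citet{zhang2012} proposed an augmented inverse probability
weighted (AIPW) estimator with the same estimating function.

Later analyses mostly concern other estimators. \citet{molina} prove
doubly robust consistency through uniform convergence of an estimated
distribution function. \citet{kallus} avoid the dependence of the
nuisance on the parameter by fitting it at a preliminary quantile
estimate, using a three-way sample split. We share their view that
only one threshold should matter, but leave the estimator unchanged.
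\citet{wu} study doubly robust estimators based on cumulative
probability models and appeal to general $M$-estimation theory.
\citet{zhang2026} treat censored outcomes by cross-fitting, with
uniform control of the nuisance estimators over a search interval.

Splitting an estimating equation into a mean and an empirical process
term is classical \citep{huber,pollard}, and Step~2 of our proof is
that argument. Consistency through monotonicity is also classical
\citep[Lemma~5.10]{vdv}, and the formula for the $L_1$ distance
between ordered functions is familiar from bracketing. Our
contribution is Lemma~\ref{lem:sign}, its two uses in the proof, and
the examples. We are not aware of earlier versions of these.

\section{Notation and Estimation Problem}\label{sec:not}

The data are $n$ independent copies of $Z=(X,M,MY)\sim P_0$, with
empirical distribution $\Pn$. The indicator $M$ is independent of $Y$
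given $X$, and $e_0(x)=\Pr(M=1\mid X=x)$ is positive. We write $Pf$
for $\int f\,dP$ and $\|\cdot\|$ for the $L_2(P_0)$ norm.

A nuisance parameter $\eta=(G,e)$ consists of a conditional
distribution function $G(y\mid 1,x)$ for $Y$ given $M=1,X=x$, and a
propensity score $e$. As in the original model, every $G$ is
continuous in $y$. Put $h_\theta(x)=G(\theta\mid1,x)$, and define
$h_{0,\theta}$, $h_{1,\theta}$, $\tilde h_\theta$ likewise from $G_0$,
$G_1$, $\tilde G$. The distribution function of $Y$ is
$F_0(\theta)=P_0h_{0,\theta}$. The target $\theta_0$ is its $q$-th
quantile, and we assume $f_0(\theta_0)=F_0'(\theta_0)>0$. Define
\[
  \psi_{\eta,\theta}(Z)=\frac{M}{e(X)}\{I(Y\le\theta)-h_\theta(X)\}
  +h_\theta(X)-q,\qquad
  D_{\eta,\theta}=-\frac{\psi_{\eta,\theta}}{f_0(\theta_0)}.
\]
The density factor plays no part in the estimator, so we state the
assumptions for $\psi$. Let $w=e_0/e$. Conditioning on $X$ gives
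$P_0\psi_{\eta,\theta}=P_0\{wh_{0,\theta}+(1-w)h_\theta\}-q$. Since
$q=P_0h_{0,\theta_0}$, this can be written in two ways:
\begin{align}
  P_0\psi_{\eta,\theta}
  &=F_0(\theta)-q+P_0\{(1-w)(h_\theta-h_{0,\theta})\}\label{eq:A}\\
  &=P_0\{w(h_{0,\theta}-h_{0,\theta_0})\}
    +P_0\{(1-w)(h_\theta-h_{0,\theta_0})\}.\label{eq:B}
\end{align}
The following known fact \citep{firpo,diaz2017} serves only to justify
the word ``efficient''. We include a proof for completeness.

\begin{lemma}[Efficient Influence Function]\label{lem:eif}
  If $e_0$ is bounded away from zero, then $D_{\eta_0,\theta_0}$ is
  the nonparametric efficient influence function for $\theta_0$.
\end{lemma}

\section{Targeted Maximum Likelihood Estimator}\label{sec:tmle}

The algorithm starts from estimates $\hat e$ and $\hat G$. It computes
the $q$-th quantile $\theta$ of $y\mapsto\Pn\hat G(y\mid1,\cdot)$, and
tilts the density of $\hat G$ by the factor
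\[
  \exp\big[\epsilon\{I(y\le\theta)-\hat G(\theta\mid1,x)\}/\hat e(x)\big],
\]
normalized, with $\epsilon$ fitted by maximum likelihood on the
complete cases. These steps are repeated until they stabilize. Call
the output $\tilde G$ and $\hth$, and put
$\tilde\eta=(\tilde G,\hat e)$. Following \citet{diaz2017}, we take
convergence of the algorithm to mean that
\begin{equation}\label{eq:tmle}
  \Pn\tilde h_{\hth}=q,\qquad
  \Pn\psi_{\tilde\eta,\hth}=o_P(n^{-1/2}).
\end{equation}
The original proof works from the second equation alone. The first
gives the inequality on which ours rests.

\begin{lemma}[Increment of the Fitted Distribution]\label{lem:sign}
  For every function $h$ of $x$ with $P_0h=q$,
  \[
    P_0|\tilde h_{\hth}-\tilde h_{\theta_0}|
    \le\|\tilde h_{\theta_0}-h\|+|(\Pn-P_0)\tilde h_{\hth}|.
  \]
\end{lemma}

Three conventions make the original statement precise. First, the
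estimated propensity score and its limit take values in $[c,1]$ for
some $c>0$. This is the bound behind the constant in the original
Cauchy--Schwarz step.

Second, ``$\tilde\eta$ converges to $\eta_1$'' means that
$\|\hat e-e_1\|+\|\tilde h_{\theta_n}-h_{1,\theta_n}\|=o_P(1)$
whenever $\theta_n=\theta_0+o_P(1)$. In other words, the estimates
enter the neighborhoods in assumption~(iii) below, as Theorem~5.31
also requires. A product rate alone would say nothing about $\tilde G$
when $\hat e=e_1$.

Third, we use the law of large numbers
\begin{equation}\label{eq:lln}
  |(\Pn-P_0)\psi_{\tilde\eta,\hth}|+|(\Pn-P_0)\tilde h_{\hth}|=o_P(1).
\end{equation}
For finitely supported $X$ this is automatic, and the left side is
$O_P(n^{-1/2})$. Indeed, both functions are linear combinations with
bounded coefficients of $I(X=x)$, $MI(X=x)$, and
$MI(X=x,Y\le\theta)$, and so lie in a fixed Donsker class. For general
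$X$ we assume~\eqref{eq:lln} in place of the hypotheses of
Theorem~5.9. It is then used only to prove consistency, so those
hypotheses may be assumed instead. Under them, uniform convergence
and~\eqref{eq:tmle} give $P_0\psi_{\eta_1,\hth}=o_P(1)$, and
separation of the zero gives $\hth=\theta_0+o_P(1)$.

Let $\lambda$ denote the derivative of
$\theta\mapsto P_0\psi_{\eta_1,\theta}$ at $\theta_0$.
By~\eqref{eq:A}, $\lambda=f_0(\theta_0)$ if $e_1=e_0$ or $G_1=G_0$.

\begin{theorem}[Asymptotic Distribution of the TMLE]\label{thm}
  Suppose that the three assumptions of \citet{diaz2017} hold:
  \begin{enumerate}[(i)]
  \item $\tilde\eta$ converges to some $\eta_1=(G_1,e_1)$ for which
    $h_{1,\theta_0}=h_{0,\theta_0}$ or $e_1=e_0$, and
    $\|\tilde h_{\theta_0}-h_{1,\theta_0}\|\,\|\hat e-e_1\|=o_P(n^{-1/2})$.
  \item $P_0\psi_{\tilde\eta,\theta_0}=P_0\psi_{\eta_1,\theta_0}
    +(\Pn-P_0)\Delta+o_P(n^{-1/2})$ for some $\Delta\in L_2(P_0)$.
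  \item As $\eta$ ranges over a fixed set containing the estimates,
    the functions $\psi_{\eta,\theta}$ for which $|\theta-\theta_0|$,
    $\|h_\theta-h_{1,\theta}\|$, and $\|e-e_1\|$ are less than some
    $\delta>0$ form a Donsker class. Moreover,
    $\|\psi_{\eta,\theta}-\psi_{\eta_1,\theta_0}\|\to0$ as these three
    distances tend to zero.
  \end{enumerate}
  If $X$ is finitely supported and $e_1=e_0$, assume nothing more.
  Otherwise assume also:
  \begin{enumerate}[(i)]\setcounter{enumi}{3}
  \item $\lambda$ exists and is nonzero, and whenever
    $\theta_n=\theta_0+o_P(1)$,
    \[
      P_0\psi_{\tilde\eta,\theta_n}-P_0\psi_{\tilde\eta,\theta_0}
      =\{\lambda+o_P(1)\}(\theta_n-\theta_0).
    \]
  \end{enumerate}
  Then
  \begin{equation}\label{eq:lin}
    \hth-\theta_0=-\lambda^{-1}(\Pn-P_0)(\psi_{\eta_1,\theta_0}+\Delta)
    +o_P(n^{-1/2}),
  \end{equation}
  and $\sqrt n(\hth-\theta_0)$ converges in law to $N(0,\sigma^2)$,
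  where $\sigma^2=\lambda^{-2}\var(\psi_{\eta_1,\theta_0}+\Delta)$. If
  both $h_{1,\theta_0}=h_{0,\theta_0}$ and $e_1=e_0$, then $\hth$ is
  efficient and $\sigma^2=\var\{D_{\eta_0,\theta_0}(Z)\}$.
\end{theorem}

\subsection{Conditions on the Nuisance Estimators}\label{sec:cond}

Assumption~(iv) is implied by the hypothesis of Theorem~5.31 that
$\theta\mapsto P_0\psi_{\eta,\theta}$ is differentiable at $\theta_0$
uniformly in $\eta$ near $\eta_1$, with derivatives converging to a
nonzero derivative at $\eta_1$. It therefore excludes no case covered
by the original proof. In terms of conditional densities, its left
side is
\[
  \int_{\theta_0}^{\theta_n}P_0\Big\{\frac{e_0}{\hat e}\,g_0(y\mid1,\cdot)
  +\Big(1-\frac{e_0}{\hat e}\Big)\tilde g(y\mid1,\cdot)\Big\}\,dy.
\]
Hence (iv) holds if $\lambda\ne0$, the densities $g_0$ and $g_1$ are
$L_2(P_0)$-continuous in $y$ at $\theta_0$, and $\tilde g\to g_1$ in
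$L_2(P_0)$ uniformly for $y$ near $\theta_0$, in probability.

The continuity part of (iii) always holds under our conventions,
because
\[
  |\psi_{\eta,\theta}-\psi_{\eta_1,\theta_0}|\le c^{-2}\big\{|e-e_1|
  +|h_\theta-h_{1,\theta_0}|+|I(Y\le\theta)-I(Y\le\theta_0)|\big\}.
\]
For finitely supported $X$, all of (iii) is thus automatic.

\section{Case Studies}\label{sec:ex}

This section shows that (iv) cannot be dropped where we have kept it.
It is not needed for the proof of Theorem~\ref{thm}.

Let $q=1/2$. Let $Y$ be independent of $(X,M)$, with a continuous
density and with $F_0(y)=(1+y)/2$ for $|y|\le1/10$, so that
$\theta_0=0$. Put $t=n^{-2/5}$. Given a constant $a>0$, a function
$v(x)$, and a $C^1$ function $\rho$ with $\rho(0)=0$ and $\rho(1)=1$,
define an initial estimator on $|y|\le1/10$ by
\begin{align*}
  \hat G(y\mid1,x)&=\tfrac12+a(y-t)+u\{v(x)-\Pn v\}\rho(y/t),\\
  u&=\frac{\Pn[(M/\hat e)\{I(Y\le t)-1/2\}]}{\Pn[(M/\hat e)(v-\Pn v)]}.
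\end{align*}
In both examples, with probability tending to one, $\hat G$ has
positive slope and values in $(0,1)$ on this interval. We extend it to
a distribution function with a positive continuous density.

The median of $\Pn\hat G$ is $t$, and the choice of $u$ makes the
score vanish at $\epsilon=0$. The log-likelihood is strictly concave
in $\epsilon$, so the algorithm stops at once with $\tilde G=\hat G$
and $\hth=t$. Thus $\sqrt n(\hth-\theta_0)=n^{1/10}$ diverges, and it
remains to check (i)--(iii). In both examples $\hat e\ge1/10$ is
nonrandom and $w=e_0/\hat e$ satisfies $P_0w\to1$. By Chebyshev's
inequality, the numerator of $u$ is $\{1/2+o_P(1)\}t$.

\subsection{Inconsistent Propensity Score}

Let $X$ be uniform on $\{-1,1\}$, with $e_0(x)=(2+x)/4$ and
$\hat e=e_1=1/2$, so that $w=1+x/2$. Take $a=2$, $v(x)=x$, and
$\rho(s)=s$. The denominator of $u$ tends to $1/2$, so $u/t\to1$ in
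probability. Hence $\hat G$ and its slope converge uniformly on the
interval to $G_1(y\mid1,x)=1/2+(2+x)y$ and its slope.

Assumption~(i) holds because $h_{1,\theta_0}=h_{0,\theta_0}=1/2$ and
$\hat e=e_1$. By~\eqref{eq:A},
$P_0\psi_{\tilde\eta,\theta_0}=-2tP_0(1-w)=0$, which gives (ii).
Assumption~(iii) is automatic. Here $P_0\psi_{\eta_1,\theta}$ vanishes
on the whole interval, so $\lambda=0$.

\subsection{Continuous Covariate}

Let $X$ be uniform on $[0,1]$ and $e_0=1/2$. Take $v(x)=I(x\le t)$,
$1/\hat e=2+8v$, and $a=1/2$. Let $\rho(s)=3s^2-2s^3$ on $[0,1]$,
extended by constants. Since $nt\to\infty$, we have $\Pn v/t\to1$ and
the denominator of $u$ is $\{4+o_P(1)\}t$, so $u\to1/8$ in
probability. The slope of $\hat G$ is at least
$1/2-(3/2)u\Pn v/t=5/16+o_P(1)$.

Both nuisance estimators are consistent, as
$\|\hat e-e_0\|=O(t^{1/2})$ and
$\|\tilde h_y-h_{0,y}\|=O_P(t^{1/2})$ uniformly on the interval.
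Since $\|\tilde h_{\theta_0}-h_{0,\theta_0}\|=t/2$, the product in (i)
is $O(n^{-3/5})$. Then (ii) holds with $\Delta=0$, by~\eqref{eq:A} and
the Cauchy--Schwarz inequality. Finally, for $|\theta|\le1/10$, the
functions $\psi_{\tilde\eta,\theta}$ and $\tilde h_\theta$ are bounded
linear combinations of at most six indicators of the forms
$I(X\le s)$, $MI(X\le s)$, and $MI(X\le s,Y\le\theta)$. These
combinations form a Donsker class, which gives (iii)
and~\eqref{eq:lln}.

\section{Concluding Remarks}\label{sec:end}

When $h_{1,\theta_0}=h_{0,\theta_0}$, convergence of $\tilde G$ need
only be assumed at $\theta_0$, since Lemma~\ref{lem:sign} carries it
to $\hth$. For finitely supported $X$, efficiency therefore requires
only that $\|\tilde h_{\theta_0}-h_{0,\theta_0}\|$ and
$\|\hat e-e_0\|$ tend to zero with product $o_P(n^{-1/2})$. The fit
may be wrong at every other threshold.

The substitution property of a TMLE is usually valued for its effect
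in finite samples. Here it also shortens the asymptotic theory. The
AIPW estimator satisfies only the second equation in~\eqref{eq:tmle},
so Lemma~\ref{lem:sign} is not available for it.

\begin{appendices}
\section{Proofs}\label{app}

\subsection{Lemma~\ref{lem:eif}}
\begin{proof}
  Let $dP_\epsilon=(1+\epsilon s)\,dP_0$, with $s$ bounded,
  continuous, and of mean zero. Then $e_\epsilon/e_0-1$ and
  $G_\epsilon-G_0$ are uniformly $O(\epsilon)$.
  Identity~\eqref{eq:A} under $P_\epsilon$, evaluated at the quantile
  $\theta_\epsilon$ of $P_\epsilon$, gives
  \[
    O(\epsilon^2)=P_\epsilon\psi_{\eta_0,\theta_\epsilon}
    =F_0(\theta_\epsilon)-q+\epsilon P_0(s\psi_{\eta_0,\theta_\epsilon}).
  \]
  Hence $\theta_\epsilon\to\theta_0$ and
  $(\theta_\epsilon-\theta_0)/\epsilon\to P_0(sD_{\eta_0,\theta_0})$.
  These scores are dense among the mean-zero functions in $L_2(P_0)$,
  and $D_{\eta_0,\theta_0}$ is such a function, so it is the efficient
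  influence function.
\end{proof}

\subsection{Lemma~\ref{lem:sign}}
\begin{proof}
  The function $\tilde h_{\hth}-\tilde h_{\theta_0}$ is everywhere
  nonnegative or everywhere nonpositive. As
  $\Pn\tilde h_{\hth}=q=P_0h$,
  \[
    P_0|\tilde h_{\hth}-\tilde h_{\theta_0}|
    =|P_0(\tilde h_{\hth}-\tilde h_{\theta_0})|
    =|P_0(h-\tilde h_{\theta_0})-(\Pn-P_0)\tilde h_{\hth}|,
  \]
  and the triangle inequality gives the claim.
\end{proof}

\subsection{Theorem~\ref{thm}}

We use the following form of equicontinuity
\citep[Lemma~19.24]{vdv}. If random functions $\hat\varphi$ lie in a
Donsker class with probability tending to one, and
$\|\hat\varphi-\varphi\|=o_P(1)$ for some $\varphi\in L_2(P_0)$, then
$(\Pn-P_0)(\hat\varphi-\varphi)=o_P(n^{-1/2})$.

\begin{proof}
  Write $\hat\psi=\psi_{\tilde\eta,\hth}$,
  $\psi_1=\psi_{\eta_1,\theta_0}$, and $w=e_0/\hat e$. Then $w\ge e_0$
  and $|1-w|\le|\hat e-e_0|/c\le1/c$. By~\eqref{eq:A} and (i),
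  $P_0\psi_1=0$.

  \medskip\noindent\textit{Step 1: Consistency.}
  By~\eqref{eq:B}, \eqref{eq:tmle}, and~\eqref{eq:lln},
  \[
    P_0\{w(h_{0,\hth}-h_{0,\theta_0})\}
    +P_0\{(1-w)(\tilde h_{\hth}-h_{0,\theta_0})\}=P_0\hat\psi=o_P(1).
  \]
  The second term is $o_P(1)$, because both of its factors are bounded
  and one tends to zero in $L_1(P_0)$. If $e_1=e_0$, that factor is
  $1-w$. If $h_{1,\theta_0}=h_{0,\theta_0}$, it is
  $\tilde h_{\hth}-h_{0,\theta_0}$, by Lemma~\ref{lem:sign} with
  $h=h_{0,\theta_0}$ and the triangle inequality.

  The integrand of the first term has one sign, so $K(\hth)=o_P(1)$,
  where $K(\theta)=P_0(e_0|h_{0,\theta}-h_{0,\theta_0}|)$. The
  function $K$ does not decrease as $\theta$ moves away from
  $\theta_0$. It is positive for $\theta\ne\theta_0$, since $e_0>0$
  and $F_0(\theta)\ne q$. Hence $\hth=\theta_0+o_P(1)$.

  \medskip\noindent\textit{Step 2: Expansion.}
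  By Step~1, (i), and (iii), equicontinuity applies to
  $\hat\psi-\psi_1$. With~\eqref{eq:tmle} it gives
  $P_0\hat\psi=-(\Pn-P_0)\psi_1+o_P(n^{-1/2})$. Subtracting (ii),
  \[
    L:=P_0\hat\psi-P_0\psi_{\tilde\eta,\theta_0}
    =-(\Pn-P_0)(\psi_1+\Delta)+o_P(n^{-1/2}).
  \]
  It suffices to show that also
  \begin{equation}\label{eq:slope}
    L=\{\lambda+o_P(1)\}(\hth-\theta_0)+o_P(n^{-1/2}).
  \end{equation}
  Division by $\lambda+o_P(1)$ and the central limit theorem then
  give~\eqref{eq:lin} and the normal limit. Under (iv), we
  get~\eqref{eq:slope} by taking $\theta_n=\hth$.

  \medskip\noindent\textit{Step 3: The case without (iv).}
  Let $X$ be finitely supported and $e_1=e_0$. By Step~1, (i), and
  continuity of $G_1$, we have
  $P_0\tilde h_{\hth}=P_0h_{1,\theta_0}+o_P(1)$. Also
  $P_0\tilde h_{\hth}=q+O_P(n^{-1/2})$, so $P_0h_{1,\theta_0}=q$ and
  Lemma~\ref{lem:sign} applies with $h=h_{1,\theta_0}$. On a finite
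  support, $\max|1-w|\le C\|\hat e-e_0\|$ for a constant $C$.
  By~\eqref{eq:A},
  \begin{align*}
    |L-\{F_0(\hth)-q\}|
    &\le\max|1-w|\,\big\{P_0|\tilde h_{\hth}-\tilde h_{\theta_0}|
      +P_0|h_{0,\hth}-h_{0,\theta_0}|\big\}\\
    &\le C\|\hat e-e_0\|\,\big\{\|\tilde h_{\theta_0}-h_{1,\theta_0}\|
      +O_P(n^{-1/2})+|F_0(\hth)-q|\big\}\\
    &=o_P(n^{-1/2})+o_P(1)\,|F_0(\hth)-q|.
  \end{align*}
  This gives~\eqref{eq:slope}, since $\lambda=F_0'(\theta_0)$.

  \medskip\noindent\textit{Step 4: Efficiency.}
  If $h_{1,\theta_0}=h_{0,\theta_0}$ and $e_1=e_0$, then
  \eqref{eq:A}, the Cauchy--Schwarz inequality, and (i) give
  \[
    |P_0\psi_{\tilde\eta,\theta_0}|\le
    c^{-1}\|\hat e-e_0\|\,\|\tilde h_{\theta_0}-h_{0,\theta_0}\|
    =o_P(n^{-1/2}).
  \]
  We may thus take $\Delta=0$. As $\lambda=f_0(\theta_0)$, the
  influence function in~\eqref{eq:lin} is $D_{\eta_0,\theta_0}$.
\end{proof}
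\end{appendices}

\begin{thebibliography}{11}

\bibitem[D\'iaz(2017)]{diaz2017}
Iv\'an D\'iaz.
\newblock Efficient estimation of quantiles in missing data models.
\newblock \emph{Journal of Statistical Planning and Inference},
190:39--51, 2017. arXiv:1512.08110.

\bibitem[Firpo(2007)]{firpo}
Sergio Firpo.
\newblock Efficient semiparametric estimation of quantile treatment
effects.
\newblock \emph{Econometrica}, 75(1):259--276, 2007.

\bibitem[Huber(1967)]{huber}
Peter~J. Huber.
\newblock The behavior of maximum likelihood estimates under
nonstandard conditions.
\newblock In \emph{Proceedings of the Fifth Berkeley Symposium on
Mathematical Statistics and Probability}, volume~1, pages 221--233,
1967.

\bibitem[Kallus et~al.(2024)]{kallus}
Nathan Kallus, Xiaojie Mao, and Masatoshi Uehara.
\newblock Localized debiased machine learning: Efficient inference on
quantile treatment effects and beyond.
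\newblock \emph{Journal of Machine Learning Research}, 25, 2024.
arXiv:1912.12945.

\bibitem[Molina et~al.(2017)]{molina}
Julieta Molina, Mariela Sued, Marina Valdora, and V\'ictor Yohai.
\newblock Robust doubly protected estimators for quantiles with
missing data.
\newblock arXiv:1707.01951, 2017.

\bibitem[Pollard(1985)]{pollard}
David Pollard.
\newblock New ways to prove central limit theorems.
\newblock \emph{Econometric Theory}, 1(3):295--313, 1985.

\bibitem[van~der Laan and Rubin(2006)]{vdlrubin}
Mark~J. van~der Laan and Daniel Rubin.
\newblock Targeted maximum likelihood learning.
\newblock \emph{The International Journal of Biostatistics}, 2(1),
2006.

\bibitem[van~der Vaart(1998)]{vdv}
Aad~W. van~der Vaart.
\newblock \emph{Asymptotic Statistics}.
\newblock Cambridge University Press, 1998.

\bibitem[Wu et~al.(2026)]{wu}
Hao Wu, Chun Li, and Bryan~E. Shepherd.
\newblock Doubly robust estimators of quantile treatment effects with
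semiparametric cumulative probability models.
\newblock arXiv:2607.27633, 2026.

\bibitem[Zhang et~al.(2026)]{zhang2026}
Yijia Zhang, Huijuan Ma, and Yong Zhou.
\newblock Efficient inference for quantile treatment effects under
right censoring.
\newblock arXiv:2612.11139, 2026.

\bibitem[Zhang et~al.(2012)]{zhang2012}
Zhiwei Zhang, Zhen Chen, James~F. Troendle, and Jun Zhang.
\newblock Causal inference on quantiles with an obstetric application.
\newblock \emph{Biometrics}, 68(3):697--706, 2012.

\end{thebibliography}

\end{document}
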